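\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\TT}{\mathcal T}
\newcommand{\CC}{\mathcal C}
\newcommand{\hw}{\widehat w}
\newcommand{\hM}{\widehat M}
\newcommand{\hc}{\widehat c}
\newcommand{\De}{\textup{(D$_\eps$)}}
\newcommand{\Ha}{\textup{(H)}}
\newcommand{\Hb}{\textup{(H$'$)}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{ppte}[theo]{Property}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\title[Critical block length for the adjustment coefficient]
{The critical block length for estimating the adjustment coefficient
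under weak dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The adjustment coefficient $w$ of a stationary risk process is estimated from
$k$ blocks of length $r\to\infty$. We assume that the limiting cumulant
function $c$ is finite and negative on $(0,w)$ with $c(w-)=0$, and that the
process is weakly dependent at some rate $\eps(\ell)\downarrow0$. We prove
almost sure convergence when $\limsup r/L(k)<1/(wc'(w-))$, where
$L(k)=-\ln\min_\ell(\ell/k+\eps(\ell))$. The constant is optimal for each such
process if $\eps$ decreases faster than every power, and for some such process
if $\eps$ decreases at most geometrically. In the latter case, for processes
with $c$ differentiable at $w$ and a given bound on the cumulants of long
blocks at $w$, we also find the best almost sure error that an estimator can
guarantee, with its exact constant.
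\end{abstract}
\maketitle

The adjustment coefficient $w$ is the exponential decay rate of the ruin
probability for a large class of dependent risk processes \cite{GW,MP}. It can
be estimated by cutting the data into $k$ blocks of length $r$ and solving the
empirical Lundberg equation of the block sums. In queueing theory this
estimator goes back to Duffield et al.\ \cite{DLORT}. For independent claims or
blocks of fixed length, see \cite{PGE,DM,DW}. Under general dependence $r$ must
tend to infinity, and the best consistency result we know is that of Cossette,
Marceau and Maume-Deschamps \cite[Theorem 3.10]{CMM}. They obtain convergence
in probability for $r=o(\ln k)$, when the process is $\eta$-weakly dependent at
a geometric rate and its limiting cumulant function $c$ is finite beyond $3w$.

We find the critical block length for this estimator. Suppose only that $c$ is
finite and negative on $(0,w)$ with $c(w-)=0$, and put $h=wc'(w-)$. We prove
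almost sure convergence whenever $r\to\infty$ and $r$ stays below a fixed
fraction of the following length:
\[
\begin{array}{c|c|c|c}
\text{dependence rate}&\text{faster than every power}&\ell^{-a},\ a>0
&(\ln \ell)^{-a},\ a>0\\ \hline
\rule{0pt}{20pt}\text{critical length}&\dfrac{\ln k}{h}
&\dfrac{a}{a+1}\,\dfrac{\ln k}{h}&\dfrac{a\ln\ln k}{h}
\end{array}
\]
These are instances of one formula, $L(k)/h$, which covers every rate. No
exponential moment of order $w$ or more is needed. The first constant is
optimal for every process, and the other two are optimal over their classes.
Blocks of this order also give the best accuracy. On a class of regular
processes with bias $O(1/r)$, and for rates that are at most geometric, the
block estimator with nearly critical $r$ comes arbitrarily close to the optimal
error constant among all estimators.

For independent data, the transition in sums of exponentials is known from Ben
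Arous, Bogachev and Molchanov \cite{BBM} and from Chatterjee and Diaconis
\cite{CD}. The value $(\ln k)/h$ is the one their results indicate, and our
truncation argument is of the same kind as theirs. Rohwer, Angeletti and
Touchette \cite{RAT} discuss this transition for estimators of $c$.
Erd\H{o}s--R\'enyi laws under mixing \cite{DK,HN} treat the related question of
the largest block sum. Zeevi and Glynn \cite{ZG} estimate tail exponents of
mixing sequences from sample maxima, and obtain consistency and minimax rates
for that problem. What is added here is the threshold under dependence, its
exact relation to the dependence rate, and the optimal error constant.

Here is the plan.
\begin{itemize}
\item Section \ref{setting} states the hypotheses and introduces $L$ and $h$.
\item Section \ref{lim} computes the bias due to blocking and builds the
Bernoulli shifts used in the lower bounds.
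\item Section \ref{est} proves the main results: the threshold (Theorems
\ref{main} and \ref{sharp}) and the optimal accuracy (Theorems \ref{adapt} and
\ref{minimax}).
\item Section \ref{models} applies them to the linear models simulated in
\cite{CMM}.
\end{itemize}

\section{Setting}\label{setting}

Throughout, $(X_i)_{i\in\Z}$ is a strictly stationary real sequence of yearly
net losses. We write
\[
Y_r=X_1+\dots+X_r,\qquad M_r(t)=\E e^{tY_r},\qquad c_r(t)=\frac1r\ln M_r(t).
\]

\subsection{Weak dependence}
A \emph{rate} is a positive nonincreasing sequence $(\eps(\ell))_{\ell\ge1}$
tending to $0$. It is \emph{superpolynomial} if $\eps(\ell)=O(\ell^{-a})$ for
all $a>0$. It is \emph{at most geometric} if $\eps(\ell)\ge e^{-A\ell}$ for some
$A\ge1$ and all $\ell$. Lipschitz constants refer to the distance
$\sum_i|x_i-y_i|$.

\begin{defi}
The process satisfies \De\ if there is $C<\infty$ such that
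\[
\cov\bigl(f(X_{i_1},\dots,X_{i_u}),\,g(X_{j_1},\dots,X_{j_v})\bigr)
\le C(u+v)\,\eps(\ell)
\]
for all $\ell\ge1$, all $i_1<\dots<i_u<i_u+\ell\le j_1<\dots<j_v$, and all
$1$-Lipschitz functions $f,g$ with values in $[0,1]$.
\end{defi}

This holds if the $\eta$- or $\theta$-dependence coefficients of
\cite{book,CMM} are $O(\eps(\ell))$. It also holds if the strong mixing
coefficients satisfy $\alpha(\ell)=O(\eps(\ell))$, since the covariance above is
at most $\alpha(\ell)$ in absolute value. We do not ask that $\eps$ be summable.

To a rate we associate
\[
L(k)=-\ln\min_{\ell\ge1}\Bigl(\frac\ell k+\eps(\ell)\Bigr),\qquad
\tau(x)=\min\{\ell\ge1:\eps(\ell)\le e^{-x}\}.
\]

\begin{ppte}\label{L}
The function $L$ is nondecreasing and tends to infinity. Moreover:
\begin{enumerate}
\item $L(k)\le\ln k$, and $L(mk)\le L(k)+\ln m$ for $m\ge1$;
\item if $x\le L(k)$, then $k\ge\tau(x)e^x$;
\item $L(k)\sim\frac a{a+1}\ln k$ if $\eps(\ell)=\ell^{-a}$,
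$L(k)\sim a\ln\ln k$ if $\eps(\ell)=(\ln(1+\ell))^{-a}$, and $L(k)\sim\ln k$ if
$\eps$ is superpolynomial.
\end{enumerate}
\end{ppte}

\begin{proof}
The first assertions and (1) follow from the definition. In (2), a minimizing
$\ell$ satisfies $\eps(\ell)\le e^{-x}$ and $\ell\le ke^{-x}$. In the first two
cases of (3), the minimum is attained up to a constant factor at
$\ell=\lceil k^{1/(a+1)}\rceil$ and $\ell=\lceil\sqrt k\rceil$ respectively. The
third case follows from the first and from (1).
\end{proof}

We shall use the maximal ergodic inequality \cite{Kr}: for a stationary
sequence $V_i\ge0$ and $y>0$,
\begin{equation}\label{max}
\P\Bigl(\sup_{k\ge1}\frac1k\sum_{i=0}^{k-1}V_i>y\Bigr)\le\frac{\E V_0}y.
\end{equation}

\subsection{Adjustment coefficient}
Our basic hypothesis is the following.
\begin{itemize}
\item[\Ha] There is $w\in(0,\infty)$ such that $c(t)=\lim_rc_r(t)$ exists in
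$(-\infty,0)$ for each $t\in(0,w)$, and $c(t)\to0$ as $t\uparrow w$.
\end{itemize}
For rates of convergence we shall need more.
\begin{itemize}
\item[\Hb] \Ha\ holds, the limit $c$ exists and is finite in a neighbourhood of
$w$, and $c$ is differentiable at $w$.
\end{itemize}
Under \Ha, $c$ is convex and $c'(w-)\in(0,\infty]$. We set
\[
h=wc'(w-),\qquad I(t)=tc'(t)-c(t),\qquad
W(g)=\sup_{0<t<w}\frac t{(1+gc(t))^+}.
\]
Here $I$ is defined wherever $c$ is differentiable, $g\in[0,\infty]$,
$t/0=\infty$ and $1/\infty=0$. The hypotheses of \cite[Theorem 3.10]{CMM} imply
\Ha\ with $h<\infty$, and $w$ is the coefficient called $w^d$ there.

\begin{ppte}\label{IW}
Assume \Ha.
\begin{enumerate}
\item On its domain in $(0,w)$, $I$ is nondecreasing and $I(t)\le h$. The
inequality is strict unless $c$ is affine on $(t,w)$.
\item $W(g)\ge w$, with equality if and only if $g\le1/h$.
\end{enumerate}
\end{ppte}

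\begin{proof}
For $t<u$, convexity gives $c(u)-c(t)\le(u-t)c'(u)$, hence
$I(u)-I(t)\ge t(c'(u)-c'(t))\ge0$. Letting $u\uparrow w$ gives
$h-I(t)\ge t(c'(w-)-c'(t))$, which proves (1).

Since $c<0$, we have $W(g)\ge w$. The inequality $t/(1+gc(t))^+\le w$ is
equivalent to $gw\,|c(t)|/(w-t)\le1$, and $|c(t)|/(w-t)$ increases to $c'(w-)$
as $t\uparrow w$. This proves (2).
\end{proof}

We also recall a standard fact \cite[Theorems 10.8 and 24.5]{Ro}. Let $f_r$ be
differentiable convex functions on an open interval, converging on a dense
subset to a finite convex function $f$. Then the convergence is locally
uniform, and for $t_r\to t$ in the interval,
\begin{equation}\label{cvx}
f'(t-)\le\liminf f_r'(t_r)\le\limsup f_r'(t_r)\le f'(t+).
\end{equation}

\section{A limit result and a family of examples}\label{lim}

\subsection{The coefficient of one block}
The convergence $w_r\to w$ below is in \cite[Corollary 2.1]{CMM}. We need its
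speed.

\begin{prop}\label{bias}
Assume \Hb. For large $r$, the equation $M_r(t)=1$ has a unique positive
solution $w_r$. It tends to $w$, and
\[
\frac{w_r}w-1=-(1+o(1))\,\frac{\ln M_r(w)}{hr}.
\]
\end{prop}

\begin{proof}
We have $c(w)=0$ and $c'(w)>0$. So for small $\delta>0$ and large $r$,
$c_r(w-\delta)<0<c_r(w+\delta)<\infty$. As $c_r$ is convex and $c_r(0)=0$, this
gives existence, uniqueness and convergence. By the mean value theorem and
\eqref{cvx},
\[
\ln M_r(w)=r\bigl(c_r(w)-c_r(w_r)\bigr)=r\bigl(c'(w)+o(1)\bigr)(w-w_r).\qedhere
\]
\end{proof}

\subsection{Bernoulli shifts with rare long episodes}\label{construction}
In these examples, long runs of losses are grouped in episodes that are about
as long as the dependence rate allows. Grouping does not change $c$, but it
delays the first appearance of a run.

Fix a rate with $\eps(\ell)\ge e^{-A\ell}$, where $A\ge1$. Let
$\omega=(\omega_s)_{s\ge1}$ be a sequence with $\omega_s\ge25A$, converging to a
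number $w$, such that
\[
B_\omega:=\limsup_s\,s|\omega_s-w|<\infty .
\]
Constants in this subsection may depend on $\omega$. Define
\begin{gather*}
x_s=\max_{1\le u\le s}(u\omega_u-\sqrt u),\qquad
\ell_s=4s+\lfloor\tau(x_s)/6\rfloor,\\
d_s=\lfloor\ell_s/(4s)\rfloor,\qquad
\lambda_s=\tanh^2(\omega_s/2)\,e^{-s\omega_s}/d_s .
\end{gather*}
Then $\ell_s$ is increasing, $d_s\ge\ell_s/(8s)$, $\sum_s\lambda_s<1$, and
\begin{equation}\label{Pi}
x_s=ws-\sqrt s+O(1),\qquad
\Pi_s:=\sum_{u\ge s}\lambda_u\ell_u=O(se^{-ws}).
\end{equation}

Let $(S_i)_{i\in\Z}$ be i.i.d., with $\P(S_i=s)=\lambda_s$ for $s\ge1$ and
$S_i=0$ otherwise. If $S_i=s\ge1$, we call the integer interval $[i,i+\ell_s)$
an \emph{episode of level $s$}. As in Mat\'ern's hard-core thinning, we
\emph{retain} it if it meets no other episode of level at least $s$. Retained
episodes are pairwise disjoint. On each retained episode of level $s$ we write,
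from its left end, $d_s$ consecutive copies of the word
\[
\underbrace{0,\dots,0}_{s},\ \underbrace{1,\dots,1}_{s},\
\underbrace{0,\dots,0}_{s},\ \underbrace{-1,\dots,-1}_{s}.
\]
We write $0$ at all other sites. If $\Delta_j$ is the letter at site $j$, we put
\[
X_j=2\Delta_j-1\in\{-3,-1,1\}.
\]
This is a stationary two-sided Bernoulli shift. The value $X_j$ depends only on
the episodes containing $j$ and on the episodes meeting those.

Let $G_j$ be the sum of the letters of the word containing $j$, up to and
including site $j$, with $G_j=0$ if $j$ is in no word. In a word of level $s$ we
have $0\le G_j\le s$. Therefore
\[
Y_r=2(G_r-G_0)-r,\qquad \P(G_0\ge j)\le\Pi_j\quad(j\ge1).
\]
For fixed $t\ge0$ and $s\to\infty$, it follows that
\begin{equation}\label{G}
\E e^{2t\min(G_0,s)}\le1+\sum_{j=1}^se^{2tj}\Pi_j\le e^{s(2t-w)^++o(s)}.
\end{equation}

\begin{prop}\label{example}
This process has the following properties.
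\begin{enumerate}
\item Its $\alpha$-, $\theta$- and $\eta$-coefficients are $O(\eps(\ell))$.
\item $c(t)=\max(-t,\,t-w)$ for all $t\ge0$. Thus \Hb\ holds and $h=w$.
\item $\limsup_r|\ln M_r(w)|\le B_\omega$.
\end{enumerate}
\end{prop}

\begin{proof}
(1) Let $\ell\ge3$ and $m=\lfloor\ell/3\rfloor$. Let $F$ be the event that some
episode contains one of $[0,m]$, $[m,2m]$, $[2m,3m]$. Then $\P(F)\le3\Pi_s$,
where $s$ is the least level with $3\ell_s>\ell$. Outside $F$, the past
$(X_j)_{j\le0}$ is unchanged if we keep only the episodes starting before $m$.
Likewise $(X_j)_{j\ge\ell}$ is unchanged if we keep only those starting after
$m$. The two modified sequences are independent, so
$\alpha(\ell)\le3\P(F)\le9\Pi_s$.

Since $\ell<3\ell_s\le12s+\tau(x_s)/2$, either $\ell<24s$ or $\ell<\tau(x_s)$. In
the first case $\eps(\ell)\ge e^{-24As}$, and in the second
$\eps(\ell)>e^{-x_s}$. In both cases \eqref{Pi} gives $\Pi_s=O(\eps(\ell))$.
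Finally, a function $g$ of $v$ coordinates has oscillation at most
$4v\operatorname{lip}(g)$ on $\{-3,-1,1\}^v$. So the covariances defining $\theta$
and $\eta$ are at most $8v\|f\|_\infty\operatorname{lip}(g)\,\alpha(\ell)$ in
absolute value.

(2) Call the run of $s$ ones in a word a \emph{climb} of level $s$. Let $q_s$ be
the probability that such a climb starts at a given site. An episode of level
$s$ is discarded with probability at most
$\sum_{u\ge s}\lambda_u(\ell_u+\ell_s)\le2\Pi_s$. Hence
\begin{equation}\label{q}
q_s=(1+o(1))\,d_s\lambda_s=(1+o(1))\tanh^2(w/2)\,e^{-s\omega_s}.
\end{equation}
We have $M_r(t)\ge q_re^{tr}$, and $M_r(t)\ge e^{-tr}$ by Jensen's inequality.
The matching upper bound follows from $Y_r\le2\min(G_r,r)-r$ and \eqref{G}.

(3) Let $j>r/2$. We claim that $G_r-G_0=j$ if and only if $[1,r]$ contains
exactly $j$ sites of some climb. Such a climb is necessarily unique. If it
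exists, its level is at least $j>r-j$, so the other sites of $[1,r]$ carry
zeros and $G_r-G_0=j$.

Conversely, suppose $G_r-G_0=j$. Then $G_r\ge j$, so site $r$ lies in a word of
level $s\ge j$, at position at least $s+j>r$. Thus $[1,r]$ lies inside this
word. It contains at least $j$ ones and fewer than $s$ other letters, hence no
letter $-1$. The claim follows.

Counting the positions of the climb, we obtain
\begin{align*}
\P(Y_r=r)&=\sum_{s\ge r}(s-r+1)q_s,\\
\P(Y_r=r-2i)&=(i+1)q_{r-i}+2\sum_{s>r-i}q_s\qquad(1\le i<r/2).
\end{align*}
So $\E(e^{wY_r};Y_r>0)$ is a linear combination, with nonnegative coefficients,
of the $q_s$ with $s>r/2$. Put $z=e^{-w}$. If each $q_s$ is replaced by $z^s$,
this combination converges as $r\to\infty$ to
\[
\frac1{(1-z)^2}+\sum_{i\ge1}z^i\Bigl(i+1+\frac{2z}{1-z}\Bigr)
=\frac{(1+z)^2}{(1-z)^2}=\frac1{\tanh^2(w/2)}.
\]
By \eqref{q}, $\E(e^{wY_r};Y_r>0)$ therefore lies between $e^{-B_\omega-o(1)}$
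and $e^{B_\omega+o(1)}$. The remaining term $\E(e^{wY_r};Y_r\le0)$ tends to $0$,
because $Y_r\to-\infty$ in probability.
\end{proof}

The next lemma says how long the high levels remain unobserved.

\begin{lem}\label{hidden}
Put $n_s=\ell_s\lceil e^{x_s}\rceil$. Then $L(n_s)\ge ws-o(s)$. Moreover, outside
an event $F_s$ of probability $O(se^{-\sqrt s})$, we have $G_j\le s$ for
$1\le j\le n_s$, and $(X_1,\dots,X_{n_s})$ is unchanged when all episodes of
level larger than $s$ are erased.
\end{lem}

\begin{proof}
Since $\tau(x_s)\le6\ell_s$, taking $\ell=\tau(x_s)$ in the definition of $L$
gives $L(n_s)\ge x_s-\ln7$. Let $F_s$ be the event that an episode of level
larger than $s$ meets $[-n_s,2n_s]$. By \eqref{Pi},
\[
\P(F_s)\le\sum_{u>s}\lambda_u(\ell_u+3n_s)\le(1+3\lceil e^{x_s}\rceil)\Pi_s
=O(se^{-\sqrt s}).
\]
Outside $F_s$, each episode meeting $[1,n_s]$ has level at most $s$. Its length
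is then at most $n_s$, so it lies in $[-n_s,2n_s]$ and meets no episode of level
larger than $s$.
\end{proof}

\section{Estimation}\label{est}

\subsection{The estimator and the main theorem}
Let $Z_i^r=X_{ir+1}+\dots+X_{(i+1)r}$, and define
\begin{gather*}
\hM_k^r(t)=\frac1k\sum_{i=0}^{k-1}e^{tZ_i^r},\qquad
\hc_{r,k}(t)=\frac1r\ln\hM_k^r(t),\\
\hw_{r,k}=\sup\{t\ge0:\hM_k^r(t)\le1\}\in[0,\infty].
\end{gather*}
By convexity, the set in the last line is an interval containing $0$. When
$\hM_k^r(t)=1$ has a unique positive solution, that solution is $\hw_{r,k}$. So
this is the estimator of \cite{DLORT,CMM}.

By a \emph{growing sequence} we mean a sequence of pairs $(r,k)$ in which both
coordinates tend to infinity.

\begin{theo}\label{main}
Assume \Ha\ and \De, where $\eps$ is any rate. Almost surely, the following
statements hold along every growing sequence.
\begin{enumerate}
\item If $\limsup r/L(k)<1/h$, then $\hw_{r,k}\to w$. If $c$ is affine on no
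interval $(t,w)$, the condition $\limsup r/L(k)\le1/h$ suffices.
\item If $\liminf r/\ln k>1/h$, then $\liminf\hw_{r,k}>w$.
\item Suppose also that $\eps$ is superpolynomial, $\E|X_1|<\infty$ and $c$ is
differentiable on $(0,w)$. If $r/\ln k\to g\in[0,\infty]$, then
$\hw_{r,k}\to W(g)$.
\end{enumerate}
\end{theo}

The exceptional set does not depend on the sequence, so $r$ may be chosen from
the data. The proof is in Section \ref{proofmain}. It rests on a law of large
numbers for $\hM_k^r$, which we establish first.

\subsection{Asymptotic properties of $\hM_k^r$}
For $\gamma>0$, let
\[
K_r(\gamma)=\{k\ge1:r\le\gamma L(k)\}.
\]

\begin{prop}\label{lln}
Assume \De. Suppose that $c$ exists and is finite near some $t>0$, and is
differentiable at $t$. Let $\gamma>0$ satisfy $\gamma I(t)<1$. Then there is
$\kappa>0$ such that, for every deterministic sequence $t_r\to t$, almost surely
\[
\sup_{k\in K_r(\gamma)}\Bigl|\frac{\hM_k^r(t_r)}{M_r(t_r)}-1\Bigr|
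=O(e^{-\kappa r}).
\]
\end{prop}

After truncation, we have to average bounded functions of the blocks whose mean
$p$ is exponentially small. A direct variance bound for blocks $\ell$ apart asks
for $\eps(\ell)\ll p^2$, which loses the constant at slow rates. The next lemma
needs only $\eps(\ell)\ll p$, on the exponential scale. Its proof splits a
Laplace transform recursively into halves, a device used for Bernstein
inequalities in \cite{MPR}.

\begin{lem}\label{rare}
Assume \De, and let $0<b<1/\gamma$ and $\kappa=(1/\gamma-b)/9$. Let
$\phi_r:\R\to[0,1]$ be functions with bounded Lipschitz constants, such that
$p_r=\E\phi_r(Y_r)\ge e^{-br}$ for large $r$. Then almost surely, for large $r$,
\[
\sup_{k\in K_r(\gamma)}\Bigl|\frac1{kp_r}\sum_{i=0}^{k-1}\phi_r(Z_i^r)-1\Bigr|
\le e^{-\kappa r}.
\]
\end{lem}

\begin{proof}
Take $r$ large, and write $p=p_r$, $\xi_i=\phi_r(Z_i^r)$ and
$\ell=\tau(r/\gamma)$. Let $m=2^q$ be the power of two in
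$[e^{(b+4\kappa)r},2e^{(b+4\kappa)r})$, and let
$\lambda=1/(mp)\le e^{-4\kappa r}$. Set
\[
a_j=\E\exp\Bigl(-\lambda\sum_{i=0}^{2^j-1}\xi_{i\ell}\Bigr).
\]
The exponential in $a_{j+1}$ is the product of two factors of mean $a_j$. For
large $r$, each factor is a $1$-Lipschitz function of $r2^j$ coordinates, with
values in $[0,1]$. The gap between the two sets of coordinates is
$(\ell-1)r+1\ge\ell$. By \De,
\[
a_{j+1}\le a_j^2+2^{j+1}Cr\,\eps(\ell).
\]
Since $x^2-y^2\le2(x-y)^+$ for $x,y\in[0,1]$, induction gives
\[
a_j\le a_0^{2^j}+j2^jCr\,\eps(\ell).
\]
As $0\le\xi_0\le1$, we have $a_0\le1-\lambda p+\lambda^2p/2$, so
$a_0^m\le e^{-1+\lambda/2}$. Also
$qmCr\eps(\ell)=O(r^2e^{-5\kappa r})$. Hence $a_q\le e^{-1}+O(e^{-4\kappa r})$.

The variable $U=\lambda\sum_{i<m}\xi_{i\ell}-1$ is centred, and therefore
\[
\E(e^{-U}-1+U)=e\,a_q-1\le O(e^{-4\kappa r}).
\]
For real $x$ we have $e^{-x}-1+x\ge\frac13\min(x^2,|x|)$. Treating
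$\{|U|\le1\}$ by the Cauchy--Schwarz inequality and $\{|U|>1\}$ directly, we get
$\E|U|=O(e^{-2\kappa r})$.

Now consider the stationary sequence
\[
V_j=\frac1{m\ell p}\sum_{i=jm\ell}^{(j+1)m\ell-1}\xi_i-1.
\]
Each $V_j$ is an average of $\ell$ variables distributed as $U$, so
$\E|V_j|=O(e^{-2\kappa r})$. Put $\delta=e^{-\kappa r}/3$. By \eqref{max}, outside
an event of probability $O(e^{-\kappa r})$,
\begin{equation}\label{good}
\sum_{j<N}|V_j|\le\delta N\quad\text{for all }N\ge1.
\end{equation}
By the Borel--Cantelli lemma, \eqref{good} holds almost surely for large $r$.

If $k\in K_r(\gamma)$ and $r$ is large, Property \ref{L}(2) gives
$k\ge\ell e^{r/\gamma}\ge m\ell/\delta$. With $N=\lfloor k/(m\ell)\rfloor$, we
then have
\[
(1-\delta)k\le Nm\ell\le k\le(N+1)m\ell\le(1+\delta)k.
\]
Since $\xi_i\ge0$, applying \eqref{good} to $N$ and $N+1$ shows that
$(kp)^{-1}\sum_{i<k}\xi_i$ lies between $(1-\delta)^2$ and $(1+\delta)^2$. Both
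bounds are within $3\delta$ of $1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{lln}]
Choose $y>c'(t)$ and $b>0$ with $ty-c(t)<b<1/\gamma$. Then choose small $u>0$
and $\kappa_1>0$ with $c(t+u)-c(t)-uy<-2\kappa_1$. These choices do not involve
the sequence $(t_r)$. Write
\[
e^{t_rz}=e^{t_rry}\phi_r(z)+\psi_r(z),\qquad
\phi_r(z)=\min(1,e^{t_r(z-ry)}).
\]
Then $\phi_r$ is $t_r$-Lipschitz and
$0\le\psi_r(z)\le e^{t_rz}\mathbf 1_{\{z>ry\}}$. Since $c_r\to c$ locally
uniformly, for large $r$
\[
\E\psi_r(Y_r)\le e^{-ury}M_r(t_r+u)\le e^{-2\kappa_1r}M_r(t_r).
\]
By \eqref{max} and the Borel--Cantelli lemma, almost surely for large $r$,
\[
\sup_{k\ge1}\frac1k\sum_{i<k}\psi_r(Z_i^r)\le e^{-\kappa_1r}M_r(t_r).
\]
Moreover $p_r=\E\phi_r(Y_r)=(1+O(e^{-2\kappa_1r}))e^{-t_rry}M_r(t_r)$, which
exceeds $e^{-br}$ for large $r$. Lemma \ref{rare} applies to $\phi_r$, and the
result follows with $\kappa=\min(\kappa_1,(1/\gamma-b)/9)$.
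\end{proof}

\subsection{Asymptotic properties of $\hw_{r,k}$}\label{proofmain}
The lower bound on the estimator requires no dependence condition.

\begin{lem}\label{lower}
Assume \Ha. Almost surely, along every growing sequence,
\[
\liminf\hw_{r,k}\ge W(g)\ge w,\qquad\text{where }g=\liminf r/\ln k.
\]
\end{lem}

\begin{proof}
Take rationals $t\in(0,w)$ and $b\in(0,-c(t))$. By \eqref{max} and the
Borel--Cantelli lemma, almost surely $\sup_k\hM_k^r(t)\le e^{-br}$ for large
$r$. Let $\gamma=0$ or $0<\gamma<g$, so that eventually $r\ge\gamma\ln k$. For
$s\ge t$ we have $k\hM_k^r(s)\le(k\hM_k^r(t))^{s/t}$, hence
\[
\ln\hM_k^r(s)\le\Bigl(\frac st-1\Bigr)\ln k-\frac st\,br
\le\Bigl(\frac st(1-b\gamma)-1\Bigr)\ln k .
\]
So eventually $\hw_{r,k}\ge t/(1-b\gamma)^+$. Let $b\uparrow-c(t)$ and
$\gamma\to g$, and take the supremum over $t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Fix a countable dense set $\TT\subset(0,w)$ of points where $c$ is
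differentiable. We work on the almost sure event on which Lemma \ref{lower}
holds, and on which Proposition \ref{lln} holds with $t_r=t$ for all $t\in\TT$
and all rational $\gamma>0$ with $\gamma I(t)<1$.

Consider a growing sequence with $\bar g=\limsup r/L(k)<\infty$. We claim that
\begin{equation}\label{upper}
\limsup\hw_{r,k}\le t-\frac{c(t)}{c'(t)}=\frac{I(t)}{c'(t)}
\quad\text{if }t\in\TT,\ c'(t)>0,\ \bar gI(t)<1.
\end{equation}
Choose a rational $\gamma>\bar g$ with $\gamma I(t)<1$. Eventually
$k\in K_r(\gamma)$. Let $s\in\TT$ satisfy $s<t$ and $c(s)<c(t)$. Since
$I(s)\le I(t)$, Proposition \ref{lln} shows that $\hc_{r,k}$ converges to $c$ at
both $s$ and $t$. On $[t,\infty)$, the convex function $\hc_{r,k}$ lies above its
secant through $s$ and $t$. Therefore
\[
\limsup\hw_{r,k}\le t-c(t)\,\frac{t-s}{c(t)-c(s)}.
\]
Letting $s\uparrow t$ proves \eqref{upper}.

(1) Under either hypothesis, Property \ref{IW}(1) gives $\bar gI(t)<1$ for all
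$t\in\TT$. As $t\uparrow w$, we have $c(t)\to0$ and $c'(t)\to c'(w-)>0$. So
\eqref{upper} gives $\limsup\hw_{r,k}\le w$, and Lemma \ref{lower} gives the
reverse bound.

(2) This follows from Lemma \ref{lower} and Property \ref{IW}(2).

(3) Here $\bar g=g$, because $L(k)\sim\ln k$. By Lemma \ref{lower}, it is enough
to prove $\limsup\hw_{r,k}\le W(g)$ when $W(g)<\infty$. In that case $g<\infty$.
Jensen's inequality gives $t\,\E X_1\le c(t)<0$, so $c(0+)=c(w-)=0$. Let $t_0$
be the largest minimizer of $c$ on $(0,w)$. Then $c'>0$ on $(t_0,w)$, and
$gI(t_0)=-gc(t_0)<1$ because $W(g)<\infty$.

The functions $c'$ and $I$ are continuous, so $t_1=\sup\{t<w:gI(t)<1\}$ exceeds
$t_0$. Let $t\uparrow t_1$ in \eqref{upper}. If $t_1=w$, the bound tends to
$w\le W(g)$. If $t_1<w$, then $gI(t_1)=1$, and the bound tends to
\[
\frac1{gc'(t_1)}=\frac{t_1}{1+gc(t_1)}\le W(g).\qedhere
\]
\end{proof}

\begin{coro}\label{iff}
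Assume \Ha\ and \De\ with $\eps$ superpolynomial, and suppose that $c$ is affine
on no interval $(t,w)$. For deterministic $r=r(k)\to\infty$, the following are
equivalent:
\begin{enumerate}
\item $\hw_{r,k}\to w$ almost surely;
\item $\hw_{r,k}\to w$ in probability;
\item $\limsup r(k)/\ln k\le1/h$.
\end{enumerate}
\end{coro}

\begin{proof}
Since $L(k)\sim\ln k$, (3) implies (1) by Theorem \ref{main}(1). If (3) fails,
Theorem \ref{main}(2) applies along a deterministic subsequence, so (2) fails.
\end{proof}

For slow rates, $L(k)$ is smaller than $\ln k$. This reduction is unavoidable.

\begin{theo}\label{sharp}
Let $\eps$ be an at most geometric rate. There is a bounded stationary process
satisfying \Hb, with $\alpha$-, $\theta$- and $\eta$-coefficients
$O(\eps(\ell))$, that has the following property. For every deterministic
$r=r(k)\to\infty$ with $\limsup r(k)/L(k)>1/h$, the estimator $\hw_{r,k}$ does
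not converge to $w$ in probability.
\end{theo}

\begin{proof}
Take the process of Section \ref{construction} with $\omega_s=w=25A$, so that
$h=w$. Along a subsequence, $L(k)\le\vartheta'wr$ for some
$\vartheta'\in(0,1)$. Choose $\vartheta\in(\vartheta',1)$ and put
$s=\lceil\vartheta r\rceil$. By Property \ref{L} and Lemma \ref{hidden},
eventually
\[
L(kr)\le\vartheta'wr+\ln r<L(n_s),
\]
so $kr<n_s$. Outside $F_s$, we thus have $Z_i^r\le2\min(G_{(i+1)r},s)-r$ for
$0\le i<k$. Choose $t>w$ so close to $w$ that $(2t-w)\vartheta<t$. Markov's
inequality and \eqref{G} give
\[
\P\bigl(\hM_k^r(t)>1\bigr)\le\P(F_s)+e^{r((2t-w)\vartheta-t+o(1))}
\longrightarrow0 .
\]
Hence $\P(\hw_{r,k}\ge t)\to1$ along the subsequence.
\end{proof}

\begin{rem}
By Theorem \ref{main}(1), the rule $r\to\infty$, $r=o(\ln k)$ of \cite{CMM} gives
almost sure convergence under \Ha\ and \De\ as soon as $\eps(\ell)=O(\ell^{-a})$
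for some $a>0$. Among at most geometric rates, this condition is also necessary
for the rule to work for all such processes. Indeed
$e^{-L(k)}\ge\min(1,\eps(k))$. So if the condition fails, then
$\liminf L(k)/\ln k=0$, and Theorem \ref{sharp} applies to some $r=o(\ln k)$.
\end{rem}

Below the threshold, the random error is exponentially small in $r$.

\begin{prop}\label{second}
Assume \Hb\ and \De, and let $0<\gamma<1/h$. There is $\kappa>0$ such that almost
surely, for large $r$ and all $k\in K_r(\gamma)$,
$|\hw_{r,k}-w_r|\le e^{-\kappa r}$. Consequently, uniformly in these $k$,
\begin{equation}\label{expansion}
\frac{\hw_{r,k}}w-1=-(1+o(1))\frac{\ln M_r(w)}{hr}+O(e^{-\kappa r}).
\end{equation}
\end{prop}

\begin{proof}
Since $I(w)=h$, Proposition \ref{lln} applies at $t=w$ and provides $\kappa$. Use
it with the two sequences $t_r^\pm=w_r\pm e^{-\kappa r}$. By \eqref{cvx},
$\ln M_r(t_r^\pm)=\pm(c'(w)+o(1))re^{-\kappa r}$. So, uniformly in
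$k\in K_r(\gamma)$,
\[
\ln\hM_k^r(t_r^\pm)=\pm(c'(w)+o(1))\,re^{-\kappa r}+O(e^{-\kappa r}).
\]
For large $r$ this gives $\hM_k^r(t_r^-)<1<\hM_k^r(t_r^+)$, which proves the
first claim. The second follows from Proposition \ref{bias}.
\end{proof}

\subsection{Which block length should be used?}
The expansion \eqref{expansion} favours long blocks, but the threshold involves
the unknown $h$. We estimate $h$ from short blocks.

Suppose that $X_1,\dots,X_n$ are observed and that a rate $\eps$ is given, with
$n$ so large that $L(n)\ge1$. Let $\rho=\lceil\sqrt{L(n)}\,\rceil$ and
$\bar w=\hw_{\rho,\lfloor n/\rho\rfloor}$. If $0<\bar w<\infty$, put
\[
\widehat h_n=\bar w\,\hc^{\,\prime}_{\rho,\lfloor n/\rho\rfloor}(\bar w),
\]
which is positive by strict convexity of the empirical moment function.
Otherwise put $\widehat h_n=1$. For a fixed $\beta\in(0,1)$, define
\[
\widehat r_n=\min\bigl(n,\ \rho+\lfloor\beta L(n)/\widehat h_n\rfloor\bigr),
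\qquad
\widetilde w_n=\hw_{\widehat r_n,\lfloor n/\widehat r_n\rfloor}.
\]
For $0<B<\infty$, let $\CC(\eps,B)$ be the class of stationary processes that
satisfy \De, \Hb\ and
\[
\limsup_{r\to\infty}|\ln M_r(w)|\le B .
\]

\begin{theo}\label{adapt}
Under \Ha\ and \De, $\widetilde w_n\to w$ almost surely. For each process in
$\CC(\eps,B)$, almost surely $\widehat r_n\sim\beta L(n)/h$ and
\[
\limsup_{n\to\infty}L(n)\Bigl|\frac{\widetilde w_n}w-1\Bigr|\le\frac B\beta .
\]
\end{theo}

\begin{proof}
By Property \ref{L}, $L(n)-\ln(2r)\le L(\lfloor n/r\rfloor)\le L(n)$ for $r\le n$.
So $L(\lfloor n/r\rfloor)\sim L(n)$ whenever $r=O(L(n))$. Since $\rho=o(L(n))$,
Theorem \ref{main}(1) gives $\bar w\to w$. This includes the case $h=\infty$, in
which $c$ is affine on no interval $(t,w)$.

Apply Proposition \ref{lln} on a countable dense set of points of
differentiability of $c$. It shows that almost surely
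$\hc_{\rho,\lfloor n/\rho\rfloor}\to c$ on $(0,w)$, and also near $w$ under \Hb.
By \eqref{cvx} and the monotonicity of the derivatives,
$\liminf\widehat h_n\ge wc'(t-)$ for all $t<w$. Hence
$\liminf\widehat h_n\ge h$ and $\limsup\widehat r_n/L(n)\le\beta/h$. Theorem
\ref{main}(1) now gives $\widetilde w_n\to w$.

Under \Hb, \eqref{cvx} gives $\widehat h_n\to h$, so
$\widehat r_n\sim\beta L(n)/h$. We conclude by \eqref{expansion} with a fixed
$\gamma\in(\beta/h,1/h)$.
\end{proof}

No estimator can guarantee a constant smaller than $B$, even if $\eps$ and $B$
are known. The proof attaches independent random signs to widely separated
scales, as is usual for individual lower bounds \cite[Chapter 3]{GKKW}.

\begin{theo}\label{minimax}
Let $\eps$ be an at most geometric rate and $B>0$. Let $T_n=T_n(X_1,\dots,X_n)$
be any sequence of estimators. There is a three-valued process in
$\CC(\eps,B)$, with $\alpha$-, $\theta$- and $\eta$-coefficients
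$O(\eps(\ell))$, for which almost surely
\[
\limsup_{n\to\infty}L(n)\Bigl|\frac{T_n}w-1\Bigr|\ge B .
\]
Consequently,
\[
\inf_{(T_n)}\ \sup_{\CC(\eps,B)}\ \operatorname*{ess\,sup}\
\limsup_{n\to\infty}L(n)\Bigl|\frac{T_n}w-1\Bigr|=B .
\]
\end{theo}

\begin{proof}
Let $s_j=(j+j_0)!$ for $j\ge1$, with $j_0$ so large that $B\sum_j1/s_j\le1$. For
signs $\sigma_j=\pm1$, set
\[
\omega_s=25A+1+B\sum_{j:\,s_j<s}\frac{\sigma_j}{s_j},\qquad
w=25A+1+B\sum_{j\ge1}\frac{\sigma_j}{s_j}.
\]
Then $\omega_s\ge25A$, the sequence $\omega$ is constant on each
$(s_{j-1},s_j]$, and
\begin{equation}\label{gap}
w-\omega_{s_j}=(\sigma_j+o(1))\,B/s_j .
\end{equation}
Thus $B_\omega=B$. By Proposition \ref{example}, the associated process is in
$\CC(\eps,B)$ and has the required coefficients, whatever the signs.

Now take the $\sigma_j$ independent and uniform. Let $(U_i)_{i\in\Z}$ be i.i.d.\
uniform on $[0,1]$ and independent of the signs. Put $S_i=s$ when
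$\sum_{u<s}\lambda_u\le U_i<\sum_{u\le s}\lambda_u$, and $S_i=0$ if there is no
such $s$.

Write $N_j=n_{s_j}$. Let $T_j'$ be the value of $T_{N_j}$ on the sequence
obtained by erasing all episodes of level larger than $s_j$. The quantities
$\omega_s,\ell_s,\lambda_s,n_s$ with $s\le s_j$ depend only on
$\sigma_1,\dots,\sigma_{j-1}$. So $T_j'$ and $\omega_{s_j}$ are functions of
$(U_i)_i$ and $\sigma_1,\dots,\sigma_{j-1}$.

Let $\sigma_j^*=1$ if $T_j'\le\omega_{s_j}$, and $\sigma_j^*=-1$ otherwise. The
events $\{\sigma_j=\sigma_j^*\}$ are independent with probability $1/2$, so
almost surely infinitely many occur. For these $j$, \eqref{gap} gives
\[
|T_j'-w|\ge(1-o(1))B/s_j .
\]
For each fixed choice of signs, Lemma \ref{hidden} gives
$L(N_j)\ge(1-o(1))ws_j$. Together with the Borel--Cantelli lemma, it also gives
$T_{N_j}=T_j'$ for large $j$, almost surely. Hence
$\limsup_jL(N_j)|T_{N_j}/w-1|\ge B$ almost surely. By Fubini's theorem, this
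holds almost surely for at least one fixed sequence of signs.

The last formula follows by letting $\beta\uparrow1$ in Theorem \ref{adapt}.
\end{proof}

\begin{rem}
Theorem \ref{adapt} holds process by process, and we do not claim that the
convergence is uniform over $\CC(\eps,B)$. The estimator $\widetilde w_n$ uses
the rate $\eps$, but not $w$, $h$ or $B$.
\end{rem}

\section{Computable models}\label{models}

For the linear models simulated in \cite{CMM}, the constants are explicit. Let
$(\zeta_i)$ be i.i.d., with $\zeta_i+1$ exponential of parameter $\nu>1$. The
cumulant function of $\zeta_i$ is
\[
\Lambda(t)=-t-\ln(1-t/\nu),\qquad t<\nu .
\]
Let $w^i$ be its positive zero, and let $0<a<1$.

\subsection{Independent claims}
For $X_n=\zeta_n$ we have $c=\Lambda$, $w=w^i$ and $\ln M_r(w)=0$.

\subsection{The $MA(1)$ model}
For $X_n=\zeta_n+a\zeta_{n-1}$,
\[
\ln M_r(t)=\Lambda(at)+(r-1)\Lambda((1+a)t)+\Lambda(t).
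\]
So $c(t)=\Lambda((1+a)t)$, $w=w^i/(1+a)$, and
$\ln M_r(w)=\Lambda(aw)+\Lambda(w)<0$.

\subsection{The $AR(1)$ model}
For the stationary solution of $X_n=aX_{n-1}+\zeta_n$, the innovations enter
$Y_r$ with coefficients $(1-a^j)/(1-a)$ for $1\le j\le r$, and
$a^j(1-a^r)/(1-a)$ for $j\ge1$. So $c(t)=\Lambda(t/(1-a))$, $w=(1-a)w^i$, and
\[
\ln M_r(w)\longrightarrow
\sum_{j\ge1}\bigl[\Lambda((1-a^j)w^i)+\Lambda(a^jw^i)\bigr]\in(-\infty,0).
\]

\subsection{Consequences}
The three models satisfy \Hb, and \De\ with a geometric rate. In each of them
$c$ is strictly convex and $h=w^i\Lambda'(w^i)$.

The moment condition of \cite[Theorem 3.10]{CMM} reads $3w^i<\nu$, that is,
$\nu<3\ln(3/2)\approx1.216$. Corollary \ref{iff} applies for every $\nu>1$. For
the value $\nu=1.2$ used in \cite{CMM}, we have $w^i\approx0.376$ and
$1/h\approx12.4$. The critical block length is therefore about $12.4\ln k$.

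In the $MA(1)$ and $AR(1)$ models, let $B=-\lim_r\ln M_r(w)>0$. If $r\to\infty$
and $\limsup r/\ln k<1/h$, then \eqref{expansion} gives
\[
r\Bigl(\frac{\hw_{r,k}}w-1\Bigr)\longrightarrow\frac Bh
\quad\text{almost surely}.
\]
Thus blocks of length $o(\ln k)$ give an error of larger order than $1/\ln k$.
Also $\sqrt k\,(\hw_{r,k}-w)\to+\infty$ throughout this range. So the central
limit theorem centred at $w$, discussed conditionally after Theorem 3.5 of
\cite{CMM}, does not hold there for these two models.

\begin{thebibliography}{99}

\bibitem{BBM} G. Ben Arous, L. Bogachev, S. Molchanov, Limit theorems for sums
of random exponentials, \emph{Probab. Theory Related Fields} 132 (2005).

\bibitem{CD} S. Chatterjee, P. Diaconis, The sample size required in importance
sampling, \emph{Ann. Appl. Probab.} 28 (2018); arXiv:1511.01437.

\bibitem{CMM} H. Cossette, E. Marceau, V. Maume-Deschamps, Adjustment
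coefficient for risk processes in some dependent contexts, arXiv:0901.0182
(2009). Statement numbers refer to this version.

\bibitem{book} J. Dedecker, P. Doukhan, G. Lang, J. R. Le\'on, S. Louhichi,
C. Prieur, \emph{Weak Dependence: With Examples and Applications}, Lecture Notes
in Statistics 190, Springer, 2007.

\bibitem{DK} M. Denker, Z. Kabluchko, An Erd\H{o}s--R\'enyi law for mixing
processes, \emph{Probab. Math. Statist.} 27 (2007).

\bibitem{DLORT} N. G. Duffield, J. T. Lewis, N. O'Connell, R. Russell,
F. Toomey, Entropy of ATM traffic streams: a tool for estimating QoS
parameters, \emph{IEEE J. Sel. Areas Commun.} 13 (1995).

\bibitem{DM} K. R. Duffy, S. P. Meyn, Estimating Loynes' exponent,
\emph{Queueing Syst.} 68 (2011), 285--293.

\bibitem{DW} K. R. Duffy, B. D. Williamson, Estimating large deviation rate
functions, arXiv:1511.02295 (2015).

\bibitem{GW} P. W. Glynn, W. Whitt, Logarithmic asymptotics for steady-state
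tail probabilities in a single-server queue, \emph{J. Appl. Probab.} 31A (1994).

\bibitem{GKKW} L. Gy\"orfi, M. Kohler, A. Krzy\.zak, H. Walk, \emph{A
Distribution-Free Theory of Nonparametric Regression}, Springer, 2002.

\bibitem{HN} N. Haydn, M. Nicol, Erd\H{o}s--R\'enyi laws for exponentially and
polynomially mixing dynamical systems, arXiv:2103.00645 (2021).

\bibitem{Kr} U. Krengel, \emph{Ergodic Theorems}, de Gruyter, 1985.

\bibitem{MPR} F. Merlev\`ede, M. Peligrad, E. Rio, Bernstein inequality and
moderate deviations under strong mixing conditions, in \emph{High Dimensional
Probability V}, IMS Collections 5, 2009.

\bibitem{MP} A. M\"uller, G. Pflug, Asymptotic ruin probabilities for risk
processes with dependent increments, \emph{Insurance Math. Econom.} 28 (2001),
381--392.

\bibitem{PGE} S. M. Pitts, R. Gr\"ubel, P. Embrechts, Confidence bounds for the
adjustment coefficient, \emph{Adv. Appl. Probab.} 28 (1996).

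\bibitem{Ro} R. T. Rockafellar, \emph{Convex Analysis}, Princeton University
Press, 1970.

\bibitem{RAT} C. M. Rohwer, F. Angeletti, H. Touchette, Convergence of large
deviation estimators, \emph{Phys. Rev. E} 92 (2015); arXiv:1409.8531.

\bibitem{ZG} A. Zeevi, P. W. Glynn, Estimating tail decay for stationary
sequences via extreme values, \emph{Adv. Appl. Probab.} 36 (2004), 198--226.

\end{thebibliography}

\end{document}
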